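\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\X{\mathbb X}\def\Y{\mathbb Y}\def\Hbb{\mathbb H}\def\Ebb{\mathbb E}
\def\Scal{\mathcal S}\def\Tcal{\mathcal T}\def\Ccal{\mathcal C}
\def\LS{\mathfrak L_{\mathcal S}}\def\LT{\mathfrak L_{\mathcal T}}

\title{From sufficient to necessary conditions for domain adaptation:\\ confidence penalties, relaxed alignment and localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed alignment, localized discrepancies and confident target predictions enter domain adaptation theory as sufficient conditions. We prove a converse. Fix any two feature marginals and any penalty that is subadditive when classifiers are combined, as common measures of low-density separation are. If some learner with $n$ source labels has target risk at most the penalized ideal joint risk plus $A$, then copying labels along a partial transport plan gives nearly the same guarantee, up to an error $\delta$, with $O(n\log(1/\delta))$ labels. The term $A$ and the weight of the source risk are preserved up to factors arbitrarily close to one. The penalty is multiplied by $O(\log n)$ if it measures the decision boundary, and by $O(\log n\log(1/\delta))$ in general. Both factors are optimal, and neither depends on a dimension or a capacity. Relaxed alignment and localization thus characterize adaptability for each pair of domains.
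\end{abstract}

\section{Introduction}
Unsupervised domain adaptation (DA) asks what can be predicted on a target distribution when labels come only from a source distribution. Much of its theory follows \citet{bd10}: the target risk is bounded by the joint risk of an ideal classifier, plus terms for the divergence between the domains and for estimation. Many algorithms reduce this divergence by aligning the domains, for instance through optimal transport \citep{courty}.

Exact alignment is harmful when class proportions change \citep{zhao}, and three remedies have emerged. One can relax alignment, so that the source absorbs up to $1+\beta$ times its mass \citep{wu}. One can localize the divergence to functions that are small on the source \citep{zhang}. One can also favor classifiers that are confident on the target \citep{shu}. \citet{dm} connected these ideas. They showed that localization and relaxation are Lagrange duals for convex classes of test functions, and they introduced the classifier's uncertainty into the bound.

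These are upper bounds for known source distributions. They leave open the number of labels required, and a more basic question: could a better learner adapt between domains that admit no relaxed alignment? The usual lower bounds do not settle this, because they construct a hard pair of domains for each value of a divergence. The question concerns the pair at hand.

Our contributions are the following.
\begin{itemize}
\item We prove that relaxed alignment is necessary for every pair of marginals. For example, let $U(h)$ measure the mass near the decision boundary of $h$. Suppose that some learner with $n$ labels guarantees, for all labelings, a target risk of at most
\[
\inf_h\{\LT(h)+B\,\LS(h)+U(h)\}+A .
\]
Then label propagation along a transport plan chosen without labels guarantees
\[
\inf_h\{\LT(h)+8B\,\LS(h)+48\log(8n)\,U(h)\}+4A+\epsilon
\]
with $O(n\log(1/\epsilon))$ labels. The constants $8$ and $4$ can be brought arbitrarily close to $1$.
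\item We obtain this from an approximate duality between localization and relaxation that requires no convexity. It also determines the power of alignment for an arbitrary hypothesis class.
\item On graphs, a linear program finds a nearly optimal plan. With finitely many unlabeled points, alignment competes with every divergence estimate that yields a valid bound.
\item We show that the logarithmic factors on the penalty cannot be improved.
\end{itemize}

\paragraph{Outline of the paper} Sections~\ref{s:setup} and~\ref{s:pen} give the setting and the penalties. Section~\ref{s:main} builds up to the main theorem, Section~\ref{s:cases} specializes it, and Section~\ref{s:sharp} shows that it is sharp. Proofs are in the appendix.

\section{Problem setup and notations}\label{s:setup}
The feature space $\X$ is any measurable space, and $\Y=\{1,\dots,K\}$ with $K\ge2$. The source and target domains are distributions $\Scal,\Tcal$ on $\X\times\Y$, with feature marginals $S,T$. A classifier is a measurable map $h:\X\to\Y$, and $\LS(h),\LT(h)$ are its $0$--$1$ risks.

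A \emph{learner} $\hat g$ is a randomized rule that predicts the label of a point from $n\ge1$ independent examples $(X_i,Y_i)\sim\Scal$. Its risk $\LT(\hat g)$ includes the expectation over the examples and the randomization. Except in Section~\ref{s:samples}, learners know $S$ and $T$, which models unlimited unlabeled data.

Partitions of $\X$ are finite and measurable, and their elements are called cells. We write $x\sim_\Ccal x'$ if $x,x'$ share a cell of $\Ccal$. A partition \emph{splits} a set that meets at least two cells. The mass of a measure $P$ is $|P|$, and $\log$ is the natural logarithm.

\section{Confidence as a penalty on partitions}\label{s:pen}
\begin{definition}[Penalty]\label{d:pen}
A penalty is a map $U$ from partitions to $[0,\infty]$ such that $U(\{\X\})=0$ and
\[
U(\Ccal)\le U(\Ccal_1)+\dots+U(\Ccal_k)
\]
whenever the cells of a point in $\Ccal_1,\dots,\Ccal_k$ determine its cell in $\Ccal$. It is a \emph{boundary penalty} if
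\[
U(\Ccal)=\mu\{\omega:\ \Ccal\text{ splits }N_\omega\}
\]
for a measure $\mu$ and nonempty sets $N_\omega\subseteq\X$, these events being measurable. For a classifier $h$, $U(h)$ is the penalty of its partition into decision regions.
\end{definition}

\begin{example}[Uncertainty of a scoring function]
Let $\X=\mathbb R^p$, with labels $\pm1$. Draw $x\sim T$ and $s$ uniformly in $(0,1)$, and let $N_{(x,s)}$ be the open ball of radius $s\gamma$ around $x$. Then $U(h)=\Ebb_T(1-d_h/\gamma)_+$, where $d_h(x)$ is the distance from $x$ to the other class. Every $1/\gamma$-Lipschitz score $g$ with $hg\ge0$ satisfies $|g|\le d_h/\gamma$, and the score $hd_h/\gamma$ attains equality. So $U(h)$ is the least hinge uncertainty $\Ebb_T(1-|g|)_+$, in the sense of \citet{dm}, of such a score.
\end{example}

\begin{example}[Cluster assumptions]
If $N_x$ consists of $x$ and its augmentations, we obtain the consistency regularizer of \citet{wei} and \citet{cai}. Balls give probabilistic Lipschitzness at a fixed radius \citep{bu}, and pairs give weighted graph cuts.
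\end{example}

\begin{example}[Any hypothesis class]\label{e:class}
Given a class $\Hbb$, let $U_\Hbb(\Ccal)$ be the least number of hypotheses whose values determine the cell in $\Ccal$, or $\infty$ if no finite family does. For halfspaces, this is the first-layer width of a threshold network with unrestricted upper layers. It need not be a boundary penalty.
\end{example}

We now define the best term that any theory could add to the ideal joint risk. The weight $B>0$ plays the role of $1+\beta$.

\begin{definition}[Optimal divergence term]
Let
\[
\lambda_{B,U}(\Scal,\Tcal)=\inf_h\{\LT(h)+B\,\LS(h)+U(h)\},
\]
where $h$ ranges over all classifiers, and let
\[
A_n(B,U)=\inf_{\hat g}\ \sup_{\Scal,\Tcal}\ \{\LT(\hat g)-\lambda_{B,U}(\Scal,\Tcal)\}.
\]
The supremum is over joint distributions with the given marginals $S$ and $T$.
\end{definition}
Thus $A_n$ accounts for both the shift and the estimation error. It is specific to $(S,T)$, and only the labeling is adversarial.

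\section{Relating alignment, localization and adaptability}\label{s:main}
\begin{definition}[Unaligned mass]\label{d:plan}
For $m\ge1$, an $(m,B,U)$-plan is a measure $P=\kappa\cdot(T\otimes S)$ on $\X^2$ such that
\begin{enumerate}
\item[(i)] $0\le\kappa\le m$, and the first marginal of $P$ is at most $T$;
\item[(ii)] the second marginal of $P$ is at most $BS$;
\item[(iii)] $P\{x\not\sim_\Ccal x'\}\le U(\Ccal)$ for every partition $\Ccal$.
\end{enumerate}
The unaligned mass $D_m(B,U)$ is the minimum of $1-|P|$ over these plans.
\end{definition}
The minimum exists by weak compactness in $L^2(T\otimes S)$. Condition (ii) is the relaxation of \citet{wu}. Condition (iii) replaces the transport cost: confident classifiers should rarely separate matched points. Condition (i) spreads each target point over enough source mass for a sample to find a match. On a finite space with $U=0$ and $m$ large, $D_m(B,0)=\sum_x(T(x)-BS(x))_+$. This is the Integral Measure Discrepancy (IMD) of \citet{dm} between $T$ and $BS$, for functions with values in $[0,1]$.

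A plan defines a learner, which we call \emph{label propagation}. Given $x$, let $a(x)=\int\kappa(x,x')\,dS(x')\le1$, and scan $i=1,\dots,n$. At step $i$:
\begin{itemize}
\item with probability $\kappa(x,X_i)/(m+1)$, stop and predict $Y_i$;
\item with probability $(1-a(x))/(m+1)$, stop and guess uniformly;
\item otherwise, continue.
\end{itemize}
If the scan ends without stopping, guess uniformly.

\begin{proposition}[Alignment is sufficient]\label{p:suff}
Label propagation along an optimal $(m,B,U)$-plan satisfies
\[
\LT(\hat g)\le\lambda_{B,U}(\Scal,\Tcal)+\Big(1-\frac1K\Big)\Big(D_m(B,U)+e^{-n/(m+1)}\Big).
\]
Moreover, every classifier $g$ satisfies
\[
\LT(g)\le B\,\LS(g)+U(g)+D_m(B,U)+\lambda_{B,U}(\Scal,\Tcal).
\]
\end{proposition}
The second bound supports the practice of minimizing source risk together with target uncertainty. For the converse, we describe what can prevent adaptation.

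\begin{definition}[Localized discrepancy of partitions]
Given a partition $\Ccal$ and a measurable set $E$, call a cell $C$ \emph{light} if $S(C\setminus E)\le1/m$. Define
\[
\Lambda_m(B,U)=\sup_{\Ccal,E}\Big\{\sum_{C\text{ light}}T(C)-B\,S(E)-U(\Ccal)\Big\}.
\]
\end{definition}
Here $E$ is a region where source labels are unreliable. This quantity contains penalized forms of both relaxations studied by \citet{dm}. For $\Ccal=\{C,C^c\}$ and $E=C$, it bounds the relaxed discrepancy $T(C)-BS(C)-U(\Ccal)$. For $E=\emptyset$, it bounds $T(C)-U(\Ccal)$ over the localized sets $S(C)\le1/m$. Unlike these two discrepancies, it adds up many disjoint localized sets.

\begin{proposition}[Localization is necessary]\label{p:nec}
For $0<\eta\le1/2$,
\[
A_n(B,U)\ge\Big(1-\frac1K\Big)(1-\eta)\,\Lambda_{n/\eta}\Big(\frac B{1-\eta},4U\Big).
\]
\end{proposition}

The central step is that partitions with light cells are, approximately, the only obstruction to alignment. From now on we use the convention
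\[
\begin{cases}
\delta=0,\quad \nu=1,&\text{for a boundary penalty},\\
\delta\in(0,1)\text{ arbitrary},\quad \nu=\log(e/\delta),&\text{for a general penalty}.
\end{cases}
\]

\begin{proposition}[Duality without convexity]\label{p:dual}
Let $m\ge1$, $0<\eta\le1/2$ and $L_0=6\nu\eta^{-1}\log(2m/\eta)$. Then
\[
\Lambda_m(B,U)\ge(1-\eta)\Big[D_{2m}\Big(\frac B{(1-\eta)^2},L_0U\Big)-\delta\Big].
\]
\end{proposition}

Together, the three propositions give our main result.

\begin{theorem}[Relaxed alignment characterizes adaptability]\label{t:main}
For all marginals $S,T$, every penalty $U$, and all $B>0$, $n\ge1$ and $0<\eta\le1/2$,
\[
(1-\eta)^2\Big[D_{2n/\eta}\Big(\frac B{(1-\eta)^3},LU\Big)-\delta\Big]
\le\frac K{K-1}A_n(B,U)
\le\inf_{m\ge1}\Big\{D_m(B,U)+e^{-n/(m+1)}\Big\},
\]
where $L=24\nu\eta^{-1}\log(2n/\eta^2)$. In particular,
\begin{equation}\label{e:simple}
D_{4n}\big(8B,\ 48\nu\log(8n)\,U\big)\le8A_n(B,U)+\delta .
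\end{equation}
\end{theorem}
The statement in the introduction follows by taking $\eta=1/2$ and running label propagation with $\lceil(4n+1)\log(1/\epsilon)\rceil$ labels. The theorem assumes no overlap, smoothness or expansion. It also separates two roles of relaxation. The bound $B$ on the marginal of the plan is the price of source errors, whereas the bound $m$ on its density is the number of labels.

Only the ratio between the two weights has to be chosen in advance.

\begin{corollary}[Adapting to the amount of relaxation]\label{c:adapt}
Given $m,B,U$, a single label propagation rule satisfies
\[
\LT(\hat g)\le\inf_{t\ge1}\big\{\lambda_{8tB,8tU}(\Scal,\Tcal)+2D_m(tB,tU)\big\}+e^{-n/(2m+1)} .
\]
\end{corollary}

\section{Implications for particular penalties}\label{s:cases}
\subsection{Hypothesis classes: revisiting realizable adaptation}
Necessity also holds for learners that only succeed on a fixed class. For $r,u>0$, let $R_n(r,u)$ be the minimax target risk over the domains with marginals $S,T$ for which some $h$ has $\LT(h)=0$, $\LS(h)\le r$ and $U(h)\le u$.

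\begin{corollary}\label{c:class}
For every penalty $U$,
\[
D_{4n}\Big(\frac8r,\ \frac{48\nu\log(8n)}u\,U\Big)\le8R_n(r,u)+\delta .
\]
\end{corollary}
Take $U=U_\Hbb$ from Example~\ref{e:class}. Suppose that all functions of $k$ hypotheses can be adapted with $n$ labels, in the sense that $R_n(r,k)\le\epsilon$ for some $\epsilon\in(0,1)$. Then there is a plan of mass at least $1-9\epsilon$, with $m=4n$ and $B=8/r$, such that
\[
P\{h(x)\ne h(x')\}\le\gamma:=\frac{48\log(e/\epsilon)\log(8n)}k\qquad\text{for all }h\in\Hbb .
\]
Conversely, by a union bound, a plan with this property satisfies (iii) for $\gamma U_\Hbb$. It therefore adapts every function of $k'$ hypotheses at an additional cost of $k'\gamma$. Aligning the domains for a class thus amounts to adapting its combinations.

Combinations cannot be omitted. Under $S=T$ uniform on $\{\pm1\}^d$, the $d$ coordinate functions are learnable from $O(\log d)$ labels. Yet by inequality~\eqref{e:ham} in the appendix, a plan of mass $1/2$ with $\gamma\le1/40$ needs $m\ge2^{0.53d}/4$.

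\subsection{Graphs: revisiting optimal transport}
Let $\X$ be finite, and let $U$ be a boundary penalty given by finitely many sets $N_\omega$ of weights $\mu_\omega$. A \emph{chain} from $x$ to $x'$ is a sequence of these sets in which the first contains $x$, the last contains $x'$, and consecutive sets intersect. The empty chain joins a point to itself.

Define $D^{\rm flow}_m$ by replacing (iii) with the following condition: each mass $P(x,x')$ can be sent along chains from $x$ to $x'$, with total load at most $\mu_\omega$ on each $N_\omega$. This is a multicommodity flow problem, hence a linear program of polynomial size.

\begin{proposition}[An efficient plan]\label{p:flow}
Theorem~\ref{t:main} holds with $D^{\rm flow}$ in place of $D$, with $\delta=0$ and $L=96\eta^{-1}(1+\log|\X|)$. If the sets $N_\omega$ are the edges of a planar graph, it holds with $L=C/\eta$ for an absolute constant $C$.
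\end{proposition}
The dual program chooses a shortest-path ground cost. In this sense the penalty selects the transport cost.

\subsection{Estimated penalties: revisiting empirical divergences}\label{s:samples}
Let $\X$ be countable, to avoid measurability questions. Let $U_T=\sum_xT(x)U_x$, where each $U_x$ is a boundary penalty. A \emph{certified procedure} does not know the marginals. It receives $n_0$ points from each domain, of which $n$ source points are labeled. It returns a predictor $\hat g$ and a number $\hat A\in[0,1]$ computed from the features alone. For all domains, it must satisfy
\[
\LT(\hat g)\le\lambda_{B,U_T}(\Scal,\Tcal)+\Ebb\hat A .
\]

\begin{corollary}\label{c:cert}
Let $\hat S,\hat T$ be the empirical marginals of $M$ points per domain, and let $\hat D$ be the unaligned mass for this pair. For all $S,T$, every certified procedure satisfies
\[
\Ebb\,\hat D_{4n}\big(8B,\ 48\log(8n)\,U_{\hat T}\big)\le8\big(\Ebb\hat A+n_0^2/M\big).
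\]
\end{corollary}
The quantity $\hat D$ is itself a valid certificate for predicting on the target pool from labels drawn at random in the source pool. Indeed, Proposition~\ref{p:suff} applies to the empirical domains, and their penalized ideal joint risk is at most the population one in expectation.

\section{Sharpness of the logarithmic factors}\label{s:sharp}
\begin{proposition}\label{p:sharp}
Each of the following occurs on a finite space with $K=2$ and $S=T$.
\begin{enumerate}
\item For every $d\ge1$ and $n=\lceil2^{d/2}\rceil$, some boundary penalty has $A_n(4,U)\le2^{-0.03d}$, whereas for all $m,B,L$,
\[
D_m(B,LU)\ge1-m2^{-0.53d}-100L/d .
\]
\item For every large $d$, every $1\le J\le d$ and $n=2^{10d}$, some penalty has $A_n(2,U)\le4^{-d}$, whereas for all $B$, $m\le n^2$ and $L<Jd/32$,
\[
D_m(B,LU)\ge2^{-J-2}.
\]
\item For every $m\ge4$ and $n\ge1$, some boundary penalty has $\Lambda_m(2,U)=0$, whereas for all $B,L$,
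\[
A_n(B,LU)\ge\frac14-\frac L{\log_2(m/2)} .
\]
\end{enumerate}
\end{proposition}
Point 1 shows that Theorem~\ref{t:main} needs $L$ of order $\log n$ for boundary penalties. Point 2, with $\delta=2^{-J-3}$, shows that general penalties need the order $\log n\log(1/\delta)$, down to $\delta$ polynomially small in $n$. Point 3 shows that passing from localization to adaptation also costs a logarithm, whatever the learner.

\section{Related Work}
\paragraph{Relaxed alignment and confidence} The closest work is that of \citet{dm}. We take from it the duality between localization and relaxation, which is exact there for convex classes and an inequality otherwise. Propagating labels along a transport plan appears in \citet{redko}, and transport against a family of costs in \citet{am}. \citet{wei}, \citet{cai} and \citet{haochen} prove guarantees under expansion assumptions, and \citet{oberman} gives rates for regularization on augmentation graphs. These are upper bounds, whereas Theorem~\ref{t:main} compares alignment with every learner.

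\paragraph{Necessary conditions} The lower bounds of \citet{bd10b}, \citet{km} and \citet{hk} range over families of domains with prescribed relatedness. \citet{stav} sharpens the classical bound through multiaccuracy and characterizes agnostic testable learning under shift. In online prediction without shift, \citet{cb} obtain nearly optimal mistake bounds on each graph. To our knowledge, the necessity of alignment for each pair of marginals had not been established. Comparison with guarantees certifiable from unlabeled data is due to \citet{dp}, and Corollary~\ref{c:cert} uses the standard birthday argument, as in \citet{bu}.

\paragraph{Flows and cuts} Proposition~\ref{p:dual} is an approximate max-flow min-cut theorem in the tradition of \citet{lr}. Its closest relative is the small-set expander flow of \citet{ags}, whose guarantees depend on the number of vertices. We avoid this dependence by refining random partitions, the amplification used in locality-sensitive hashing \citep{im}. Proposition~\ref{p:flow} uses the decompositions of \citet{ckr} and \citet{kpr}. For a single distribution, plans that every hypothesis rarely separates resemble the matchings of low crossing number of \citet{cw}.

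\section{Conclusion and future perspectives}
For penalties that are subadditive under combination, adaptability, localization and relaxed alignment are equivalent up to logarithmic factors, for every pair of marginals.

Some questions remain. Our optimality is in the worst case over labelings, so label-dependent terms, such as the per-class relaxation of \citet{dm}, may be smaller on favorable ones. For a fixed budget, Corollary~\ref{c:class} proves that an alignment exists but does not determine $R_n(r,u)$ up to logarithms. Finally, we do not know whether a polynomial-time method can replace $\log|\X|$ by a function of $n$ alone.

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Proposition~\ref{p:suff}]
Let $(X,Y)\sim\Tcal$ be the test example. Given $X$, each step that is reached stops with probability $1/(m+1)$, after averaging over $X_i$. Put $\theta=(m/(m+1))^n\le e^{-n/(m+1)}$. Summing over the steps, the law of $X$ and the copied example $(X',Y')$, restricted to the event that a label is copied, is
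\[
(1-\theta)\,\kappa(x,x')\,dT(x)\,d\Scal(x',y').
\]
The learner guesses with probability $1-(1-\theta)|P|\le D_m(B,U)+\theta$, and a guess is wrong with probability $1-1/K$.

Fix a classifier $h$. If a copied label is wrong, then $Y\ne h(X)$, or $h(X)\ne h(X')$, or $h(X')\ne Y'$. The first event has probability at most $\LT(h)$, the second at most $U(h)$ by (iii), and the third at most $B\LS(h)$ by (ii). Taking the infimum over $h$ proves the first bound.

For the second bound, the same three conditions give
\begin{align*}
T\{g\ne h\}&\le1-|P|+P\{g(x)\ne g(x')\}+P\{g(x')\ne h(x')\}+P\{h(x')\ne h(x)\}\\
&\le D_m(B,U)+U(g)+B\big(\LS(g)+\LS(h)\big)+U(h).
\end{align*}
Conclude with $\LT(g)\le\LT(h)+T\{g\ne h\}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:nec}]
Let $m=n/\eta$. Fix $\Ccal$ and $E$ with $U(\Ccal)<\infty$, and let $\alpha$ be the target mass of the light cells. Give the cells independent uniform labels. This defines a random classifier $f$ with $U(f)\le U(\Ccal)$. Label the target by $f$. Label the source by $f$ outside $E$ and by $1$ on $E$. Then
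\[
\Ebb\lambda_{B,U}\le(1-1/K)\,BS(E)+U(\Ccal).
\]
For a light cell $C$, the sample misses $C\setminus E$ with probability at least $1-n/m=1-\eta$. On this event the data are independent of the label of $C$. Every learner therefore has average risk at least $(1-1/K)(1-\eta)\alpha$, and
\[
A_n(B,U)\ge(1-1/K)\big[(1-\eta)\alpha-BS(E)\big]-U(\Ccal).
\]
Use $(1-1/K)(1-\eta)\ge1/4$ and take the supremum over $\Ccal,E$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:dual}]
Put $B'=B/(1-\eta)^2$ and $\Gamma=\log(2m/\eta)\ge1$, so that $L_0=6\nu\Gamma/\eta$.

\paragraph{Step 1: dual variables.} Let $\mathcal K$ be the set of densities satisfying (i) with bound $2m$. It is convex and weakly compact in $L^2(T\otimes S)$. The multipliers are a simple function $\psi\ge0$ and weights $w_j\ge0$ on finitely many partitions $\Ccal_j$ of finite penalty. Write
\[
\rho(x,x')=\sum_jw_j\mathbf 1\{x\not\sim_{\Ccal_j}x'\},\qquad W=\sum_jw_jU(\Ccal_j),\qquad c(x,x')=\rho(x,x')+\psi(x').
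\]
The Lagrangian is
\[
1-\int(1-c)\,\kappa\,d(T\otimes S)-B'\int\psi\,dS-L_0W .
\]
Its supremum over the multipliers is $1-|P|$ if $\kappa$ defines a $(2m,B',L_0U)$-plan, and $+\infty$ otherwise. It is affine in the multipliers, and affine and continuous on the compact set $\mathcal K$. The minimax theorem of \citet{fan} therefore exchanges the minimum and the supremum.

Fix the multipliers and define
\[
q(x)=\min\Big\{s\ge0:\ S\{x':c(x,x')\le s\}\ge\frac1{2m}\Big\},\qquad\varphi=\min(q,1).
\]
Since $\rho$ is a pseudometric,
\begin{equation}\label{e:phi}
|\varphi(x)-\varphi(z)|\le\rho(x,z),\qquad S\{x':c(x,x')<\varphi(x)\}\le\frac1{2m}.
\end{equation}
If $q(x)<1$, take $\kappa(x,\cdot)=\mathbf 1_G/S(G)$ with $G=\{x':c(x,x')\le q(x)\}$. Otherwise take $\kappa(x,\cdot)=0$. Then $\kappa\in\mathcal K$, and $1-\int(1-c)\kappa\,dS\le\varphi(x)$ for each $x$. Hence
\begin{equation}\label{e:dual}
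D_{2m}(B',L_0U)\le\sup\Big\{\int\varphi\,dT-B'\int\psi\,dS-L_0W\Big\}.
\end{equation}

For each choice of multipliers, we will construct a random pair $(\Ccal,E)$ such that
\begin{equation}\label{e:goal}
\Ebb\sum_{C\text{ light}}T(C)\ge(1-\eta)\Big(\int\varphi\,dT-\delta\Big),\qquad
\Ebb S(E)\le\frac{\int\psi\,dS}{1-\eta},\qquad
\Ebb U(\Ccal)\le\frac{L_0W}2 .
\end{equation}
Since $1/2\le1-\eta$, these inequalities and \eqref{e:dual} prove the proposition. All sets below are unions of cells of the finite partition generated by $\psi$ and the $\Ccal_j$. The pair thus takes finitely many values, and no measurability issue arises.

\paragraph{Step 2: one scale.} For $\tau>0$, keep each $\Ccal_j$ independently with probability $1-e^{-\Gamma w_j/\tau}\le\Gamma w_j/\tau$. Let $\Pi_\tau$ be the common refinement of those kept. Subadditivity gives $\Ebb U(\Pi_\tau)\le\Gamma W/\tau$. Two points share a cell with probability $e^{-\Gamma\rho(x,x')/\tau}$, so
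\begin{equation}\label{e:far}
\Pr(x\sim_{\Pi_\tau}x')\le\frac\eta{2m}\qquad\text{whenever }\rho(x,x')\ge\tau .
\end{equation}
Draw $t$ uniformly in $(0,1)$ and let $E=\{\psi>(1-\eta)t\}$. This gives the second inequality in \eqref{e:goal}.

\emph{Claim. Given $t$, if $t\le s<\varphi(x)$, then the cell of $x$ in $\Pi_{\eta s}$ is light with probability at least $1-\eta$.}

Indeed, a point $x'\notin E$ with $\rho(x,x')<\eta s$ has $c(x,x')<\eta s+(1-\eta)t<\varphi(x)$. By \eqref{e:phi}, such points have source mass at most $1/(2m)$. By \eqref{e:far}, the points of the cell with $\rho(x,x')\ge\eta s$ have expected source mass at most $\eta/(2m)$. By Markov's inequality, their mass exceeds $1/(2m)$ with probability at most $\eta$. This proves the claim.

\paragraph{Step 3: general penalties.} Take $\Ccal=\Pi_{\eta t}$ if $t\ge\delta$, and $\Ccal=\{\X\}$ otherwise. By the claim with $s=t$, a point $x$ lies in a light cell with probability at least $(1-\eta)(\varphi(x)-\delta)$. Moreover,
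\[
\Ebb U(\Ccal)\le\int_\delta^1\frac{\Gamma W}{\eta t}\,dt\le\frac{L_0W}2 .
\]
This proves \eqref{e:goal}.

\paragraph{Step 4: boundary penalties.} Let $\ell_\omega=\sum_jw_j\mathbf 1\{\Ccal_j\text{ splits }N_\omega\}$. Then
\begin{equation}\label{e:ell}
\int\ell_\omega\,d\mu=W,\qquad\operatorname{diam}_\rho N_\omega\le\ell_\omega,\qquad
\Pr(\Pi_\tau\text{ splits }N_\omega)\le\frac{\Gamma\ell_\omega}\tau .
\end{equation}
We now let the scale depend on the point. Define the layers
\[
Z_{-1}=\{\varphi\le t\},\qquad Z_i=\{2^it<\varphi\le2^{i+1}t\}\quad(i\ge0).
\]
Let $\Ccal$ consist of $Z_{-1}$ and, for each $i\ge0$, the intersections of $Z_i$ with the cells of $\Pi_{\eta2^it}$. Subsets of light cells are light. By the claim with $s=2^it$, a point $x$ therefore lies in a light cell with probability at least $(1-\eta)\Pr(t<\varphi(x))=(1-\eta)\varphi(x)$.

Fix $\omega$, and let $a$ and $b$ be the minimum and maximum of $\varphi$ on $N_\omega$. Then $b-a\le\ell_\omega$. The set $N_\omega$ can be split in two ways.
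\begin{itemize}
\item It meets two layers. Then $2^it\in[a,b)$ for some $i\ge0$, which has probability at most $\sum_i2^{-i}(b-a)\le2\ell_\omega$.
\item It lies in a single $Z_i$ with $i\ge0$ and is split by $\Pi_{\eta2^it}$. This requires $t<a$, an event of probability $a$, and it implies $2^it\ge a/2$. The probability is zero if $a=0$, and otherwise at most $a\cdot2\Gamma\ell_\omega/(\eta a)$.
\end{itemize}
Integrating over $\omega$ gives $\Ebb U(\Ccal)\le(2+2\Gamma/\eta)W\le3\Gamma W/\eta$. This proves \eqref{e:goal} with $\delta=0$ and $\nu=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
The upper bound is Proposition~\ref{p:suff}. For the lower bound, apply Proposition~\ref{p:nec}, and then Proposition~\ref{p:dual} with parameters $m=n/\eta$, $B/(1-\eta)$ and $4U$. The penalty is multiplied by $4L_0=L$. Taking $\eta=1/2$ and using $K/(K-1)\le2$ gives \eqref{e:simple}.
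\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:adapt}]
For $j\ge0$, let $P_j$ be an optimal $(m,2^jB,2^jU)$-plan, with density $\kappa_j$ and row masses $a_j(x)$. Let $j(x)$ be the first $j$ with $a_j(x)\ge1/2$. Put $\kappa(x,\cdot)=\kappa_{j(x)}(x,\cdot)/a_{j(x)}(x)$, or zero if there is no such $j$. Then $\kappa\le2m$, and we run label propagation with this bound.

Given $t\ge1$, choose $J$ with $t\le2^J<2t$. On $G=\{j(x)\le J\}$ the rows have mass one, and the plan is at most $2\sum_{j\le J}P_j$. Its restriction to $G$ therefore satisfies (ii) and (iii) with $8tB$ and $8tU$. By the proof of Proposition~\ref{p:suff}, errors on $G$ contribute at most $\lambda_{8tB,8tU}+e^{-n/(2m+1)}$. Finally, $T(G^c)\le T\{a_J<1/2\}\le2D_m(tB,tU)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:class}]
Let $\hat g$ have risk at most $R$ on the class defining $R_n(r,u)$. Consider any labelings and any $h$. If $\LS(h)>r$ or $U(h)>u$, then $\LS(h)/r+U(h)/u>1\ge\LT(\hat g)$. Otherwise, relabeling the target by $h$ gives a member of the class and leaves the learner's data unchanged, so $\LT(\hat g)\le\LT(h)+R$. Hence $A_n(1/r,U/u)\le R_n(r,u)$, and \eqref{e:simple} applies.
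\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:flow}]
A chain whose endpoints lie in different cells contains a split set. The flow condition therefore implies (iii), which gives the upper bound.

For the lower bound, dualize the loads with multipliers $\ell_\omega\ge0$, and (ii) with $\psi\ge0$. Put $W=\sum_\omega\mu_\omega\ell_\omega$. Let $\rho(x,x')$ be the least total length of a chain from $x$ to $x'$, truncated at $1$. The density chosen in Step 1 only charges pairs with $\rho<1$. Routing it along shortest chains and applying linear programming duality gives \eqref{e:dual} for $D^{\rm flow}$.

The claim and Step 4 use only \eqref{e:phi}, \eqref{e:far}, \eqref{e:ell} and $\Gamma\ge1$. It thus suffices to construct $\Pi_\tau$ with cells of diameter less than $\tau$ that splits $N_\omega$ with probability at most $\Gamma\ell_\omega/\tau$. The theorem then holds with $L=24\Gamma/\eta$.

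Following \citet{ckr}, draw $R$ uniformly in $[\tau/4,\tau/2)$, and independently order $\X$ at random. Assign each point to the first center within distance $R$. If $N_\omega$ is split, the first center $z$ within distance $R$ of it satisfies
\[
\rho(z,N_\omega)\le R<\rho(z,N_\omega)+\ell_\omega .
\]
For the $j$th closest center to $N_\omega$, this has probability at most $4\ell_\omega/\tau$. That center must also precede the $j-1$ closer ones, which has probability $1/j$. Summing over $j$ gives $\Gamma=4(1+\log|\X|)$.

For planar graphs, use instead the following theorem \citep{kpr,rao}. There is an absolute constant $\Gamma$ such that, for all nonnegative edge lengths and all $\tau>0$, some random partition has cells of diameter less than $\tau$ in the graph metric and cuts each edge of length $\ell$ with probability at most $\Gamma\ell/\tau$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:cert}]
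The expectation of $\hat A$ depends only on the marginals; call it $a(S,T)$. A learner that knows the marginals can simulate the unlabeled points. Hence $A_n(B,U_T)\le a(S,T)$ for every pair of marginals, including $(\hat S,\hat T)$.

Draw the two pools, and then $n_0$ indices with replacement from each. An index repeats within a pool with probability at most $n_0^2/M$. Given no repetition, the selected points are independent samples from $S$ and $T$. So $\Ebb\,a(\hat S,\hat T)\le a(S,T)+n_0^2/M$. Apply \eqref{e:simple} to $(\hat S,\hat T)$ and take expectations.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:sharp}]
Labels are $\pm1$. For points 1 and 3, let $S=T$ be uniform on $\{\pm1\}^d$. Let $x^{(i)}$ be $x$ with coordinate $i$ flipped, and consider the boundary penalty
\[
I(\Ccal)=\sum_{i=1}^dT\{x\not\sim_\Ccal x^{(i)}\}.
\]
Each coordinate function has $I=1$. We use the Fourier formula for total influence and the edge-isoperimetric inequality summed over cells \citep[Chapter 2]{od}:
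\[
I(h)=\sum_{v\subseteq[d]}|v|\,\hat h(v)^2,\qquad I(\Ccal)\ge\sum_{C\in\Ccal}T(C)\log_2\frac1{T(C)} .
\]

\paragraph{Point 1.} Let $U=10I/d$. By the entropy bound on binomial sums, at most $2^{0.47d}$ subsets of $[d]$ have size at most $d/10$. Let $f(x)=\Ebb_\Scal[Y\mid X=x]$. Estimate its Fourier coefficients on these subsets by sample means, and let $p$ be the resulting polynomial. The estimates are unbiased, with variances at most $1/n$. For every classifier $h$,
\[
\Ebb\|p-h\|_2^2\le\frac{2^{0.47d}}n+\|f-h\|_2^2+\sum_{|v|>d/10}\hat h(v)^2\le2^{-0.03d}+4\LS(h)+U(h).
\]
Since $T\{\operatorname{sign}p\ne h\}\le\|p-h\|_2^2$, we get $A_n(4,U)\le2^{-0.03d}$.

Now suppose that a plan has density at most $m$ and satisfies $P\{x_i\ne x_i'\}\le\gamma$ for every $i$. Pairs at Hamming distance at most $d/10$ have mass at most $m2^{-0.53d}$. The others have mass at most $10\gamma$, by Markov's inequality. Thus
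\begin{equation}\label{e:ham}
|P|\le m2^{-0.53d}+10\gamma .
\end{equation}
An $(m,B,LU)$-plan satisfies this with $\gamma=10L/d$.

\paragraph{Point 2.} Let $F$ be the field with $q=4^d$ elements. For $1\le j\le J$, choose $F_j\subset F$ of size $2^{-j}q$. Put $c=1/(2^{J+1}-2)$. A point is a tuple $(j,a,b,z)$, where the level $j$ has probability $c2^j$, and $a\in F\setminus\{0\}$, $b\in F$ and $z\in\{\pm1\}^F$ are independent and uniform.

Call $(j,a,b)$ the block of the point, and call $s\in F$ active in this block if $as+b\in F_j$. At level $j$, exactly $2^{-j}q$ elements are active, and two distinct elements are both active with probability at most $4^{-j}$. Let $h_s=z_s$ where $s$ is active, and $h_s=1$ elsewhere. Take $\Hbb=\{h_s:s\in F\}$ and $U=(4c/d)U_\Hbb$.

Let $\mathcal G$ consist of the classifiers that depend on at most $d$ coordinates of $z$ in each block. For large $d$,
\[
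\log_2|\mathcal G|\le Jq^2(d\log_2q+2^d)\le2^{6d}.
\]
Suppose $h$ is a function of $k$ members of $\Hbb$, and let $N$ be the number of them that are active. At level $j$, $\Ebb N(N-1)\le k^24^{-j}$. The blocks with $N>d$ therefore have total mass at most
\[
\sum_jc2^j\min\{1,(k/d)^24^{-j}\}\le4ck/d .
\]
Hence every classifier $h$ agrees with some member of $\mathcal G$ outside a set of mass at most $U(h)$. By Hoeffding's maximal inequality, empirical risk minimization over $\mathcal G$ has expected source risk at most
\[
\LS(h)+U(h)+\sqrt{\log|\mathcal G|/(2n)}.
\]
Since $S=T$, we have $\LT(g)\le\LT(h)+\LS(h)+\LS(g)$ for all $g,h$. It follows that $A_n(2,U)\le4^{-d}$.

Next, draw $x,x'$ independently, and let $j$ be the level of $x$. Call the pair exceptional if fewer than $2^{-j}q/4$ of the $h_s$ separate it. Given $x'$ and the block of $x$, the active values $h_s(x)$ are independent fair signs. By Hoeffding's inequality, the pair is exceptional with probability at most $\exp(-2^d/8)$. For $m\le n^2$ and large $d$, any plan thus gives mass at most $c/2$ to exceptional pairs.

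Suppose that an $(m,B,LU)$-plan leaves mass at most $c/2$ unaligned. At each level $j$, it gives the non-exceptional pairs mass at least $c2^j-c\ge c2^j/2$. Summing (iii) over the $h_s$ yields
\[
q\cdot\frac{4cL}d\ \ge\ \sum_{j=1}^J\frac{c2^j}2\cdot\frac{2^{-j}q}4=\frac{Jcq}8 ,
\]
so $L\ge Jd/32$. For smaller $L$, we conclude that $D_m(B,LU)>c/2\ge2^{-J-2}$.

\paragraph{Point 3.} Let $d=2^{n+2}$ and $U=I/\log_2(m/2)$. Fix $\Ccal$ and $E$. By isoperimetry, the cells of mass at most $2/m$ have total mass at most $U(\Ccal)$. A light cell of larger mass has at least half of its mass in $E$. Hence $\Lambda_m(2,U)=0$.

Label both domains by a uniformly random coordinate, so that $\lambda_{B,LU}\le L/\log_2(m/2)$. Given the sample, this coordinate is uniform on the set $V$ of coordinates consistent with the labels. The sample points divide the coordinates into at most $2^n$ groups with identical values, so $\Ebb|V|^{-1}\le2^n/d=1/4$. Every learner therefore has average risk at least
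\[
\frac12\Big(1-\Ebb\Big|\frac1{|V|}\sum_{i\in V}x_i\Big|\Big)\ge\frac12\Big(1-\sqrt{\Ebb|V|^{-1}}\Big)\ge\frac14 ,
\]
where $x\sim T$ is the test point. This gives the claimed bound on $A_n(B,LU)$.
\end{proof}

\end{document}
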